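# A Short Proof of the Error Bounds for Multi-Agent Policy Optimization under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives an elementary proof of the critic and actor error bounds of Zhaikhan, Khammassi and Sayed for multi-agent reinforcement learning (MARL) with social learning. Their algorithm rounds each belief to a basis vector, so a critic update changes a single entry of a table. Working in the maximum norm then reduces the comparison with the fully observed algorithm to one scalar recursion. The proof needs no stochastic approximation theory, holds on every sample path, and yields explicit constants.

## I. Introduction

Agents in a network rarely see the global state directly. One remedy is to estimate it cooperatively and pass the estimate to a learning algorithm designed for full observability. One must then ask how far the estimation errors move the learned parameters.

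Zhaikhan, Khammassi and Sayed [1] study this question for a scheme, called MARL+SL, that interleaves adaptive social learning [2] with the off-policy actor-critic method of [3]. Their main theorem bounds the expected distance between its critic and the fully observed critic by a weighted sum of state estimation error probabilities. A second theorem carries the bound over to the actor.

In this paper, we prove both theorems by a shorter argument. The key difference from [1] is the choice of norm. When all agents identify the state correctly, the two runs apply the same map, which for small learning rates does not increase their distance in the maximum norm. At any other time, the distance grows by at most the length of the two steps. Summing over time gives the bound.

This paper contributes the following: 1) a proof of the critic and actor bounds of [1] from one elementary lemma, 2) explicit values for the constants left unspecified there, and 3) as a supplement, an extension that accounts for the feedback from the actor to the importance sampling ratio.

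Section II reviews earlier work. Sections III and IV describe the model and the algorithm. Section V states the results and Section VI concludes. The whole proof of the main theorem is in Appendices A and B.

## II. State of the art

### A. Belief-based analyses

The work [4] analyzes policy evaluation with shared beliefs by comparing the network centroid with a centralized baseline. The work [5] treats policy optimization, with an inner loop of social learning at every iteration.

The closest work is [1], which contains the only earlier proof of these bounds known to us. Our numbering and comments refer to its arXiv version; we have not compared the journal version. That proof writes the centroid recursion in Kronecker form, splits the perturbation into four terms, and estimates them separately. It obtains boundedness of the critics from stochastic approximation results in [3], [6]. We use none of these steps.

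The change of norm also repairs one step. Appendix C of [1] takes the spectral norm of $I-\alpha e_s(e_s-\gamma e_{s'})^T$ to be one for $0<\alpha\le1$, where $e_s$ is a basis vector. For $s\ne s'$, however, this matrix maps $e_{s'}$ to the longer vector $e_{s'}+\alpha\gamma e_s$. The required inequality does hold in the maximum norm.

### B. Maximum-norm analyses

The maximum norm is the classical tool for tabular reinforcement learning [7]. Boundedness of the iterates by induction appears in [8] and [9, Proposition 6], and for a distributed algorithm in [10, Lemma 3.3]. Our Lemma 1 adapts that argument.

### C. Stability-based analyses

Comparing two runs by separating identical updates from differing ones is the *growth recursion* of Hardt, Recht and Singer [11, Lemma 2.5]. It is applied to decentralized gradient descent in [12]. Our contribution is to observe that hard assignment makes both of these known ideas apply to MARL+SL. Everything we need from them is proved below.

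## III. Multi-Agent Model

There are $K$ agents, $S\ge2$ global states, and $A$ actions per agent. At time $n$ the state is $s_n$, and agent $k$ takes action $a_{k,n}$ and receives a reward with $|r_{k,n}|\le R_{\max}$. The discount factor is $\gamma\in(0,1)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum norm.

Agents communicate through a nonnegative doubly stochastic matrix $C=[c_{\ell k}]$. Assumption 9 of [1] amounts to

$$\zeta\triangleq\|C-\mathbf 1\mathbf 1^T/K\|<1. \tag{1}$$

Only the remark after Theorem 1 uses (1).

## IV. MARL+Social learning

### A. The recursion

Social learning gives each agent a belief over the states. Hard assignment replaces this belief by the basis vector $\mu_{k,n}\in\mathbb R^S$ of a most likely state. The estimate of the next state is $\eta_{k,n}=\mu_{k,n+1}$.

Starting from zero, the critic parameters $\omega_{k,n}$ and the actor parameters $\theta_{k,n}=\operatorname{col}\{\theta^a_{k,n}\}_a$ evolve by

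$$\delta_{k,n}=r_{k,n}+\gamma\,\omega_{k,n}^T\eta_{k,n}-\omega_{k,n}^T\mu_{k,n}, \tag{2}$$

$$\widetilde\omega_{k,n}=\omega_{k,n}+\beta_n\rho_n\delta_{k,n}\mu_{k,n}, \tag{3}$$

$$\omega_{k,n+1}=\sum_{\ell}c_{\ell k}\,\widetilde\omega_{\ell,n}, \tag{4}$$

$$\theta^a_{k,n+1}=\theta^a_{k,n}+\beta_{\theta,n}\rho_n\delta_{k,n}\Psi^a_{k,n}. \tag{5}$$

For a target policy $g$ and behavioral policies $q_k$, the scores and importance sampling ratios are

$$\Psi^a_{k,n}=\nabla_{\theta^a}\log g(a_{k,n}|\mu_{k,n};\theta_{k,n}),\qquad \rho_{k,n}=\frac{g(a_{k,n}|\mu_{k,n};\theta_{k,n})}{q_k(a_{k,n}|\mu_{k,n})},\qquad \rho_n=\prod_k\rho_{k,n}.$$

### B. The fully observed reference

Starred variables follow (2)–(5) with the true beliefs $\mu^\star_n=e_{s_n}$ and $\eta_n^\star=e_{s_{n+1}}$. As in Appendix C of [1], this run may have its own actions and rewards. The quantities compared in that appendix are the centroids

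$$\mathcal W_{c,n}\triangleq\mathbf 1_K\otimes\frac1K\sum_k\omega_{k,n},\qquad \mathcal W^\star_{n}\triangleq\mathbf 1_K\otimes\frac1K\sum_k\omega^\star_{k,n}.$$

The main text of [1] defines $\mathcal W_n^\star$ as $\operatorname{col}\{\omega^\star_{k,n}\}_k$ instead. We cover both definitions.

### C. Error probability measure

As in [1], $B_{\mu,n}$ denotes a nonincreasing bound on the estimation error, valid for every agent and initial state:

$$\mathbb P(\mu_{k,n}\ne\mu_n^\star)\le B_{\mu,n}. \tag{6}$$

Beliefs start uniform, so the first estimate is a blind guess and $B_{\mu,0}\ge1-1/S\ge1/2$.

When the state changes at rate $\varepsilon$, a bound that is asymptotically of order $\varepsilon\log(1/\varepsilon)$ is derived in [13]. The theorems are stated in terms of $B_{\mu,n}$, so its explicit form is not needed.

## V. Theoretical results

The first two assumptions are contained in the stated hypotheses of [1].

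**Assumption 1 (Learning rates).** The learning rates are positive, $\sum_n\beta_n<\infty$, and $\sum_n\beta_{\theta,n}\le C_2$.

**Assumption 2 (Bounded ratios and scores).** The individual ratios lie in $[0,\rho_{\max}]$, and $\|\nabla_{\theta^a}\log g\|\le E$ everywhere.

Let $\bar\rho$ be any bound on the joint ratios $\rho_n$ and $\rho_n^\star$. The value $\rho_{\max}^K$ always qualifies, while the proofs in [1] work with $\rho_{\max}$.

The third assumption records how those proofs relate the two runs.

**Assumption 3 (Comparison of the runs).** For all $k$, $n$ and $a$,

$$|\rho^\star_{k,n}-\rho_{k,n}|\le B\|\mu_n^\star-\mu_{k,n}\|,\qquad \|\Psi^{\star a}_{k,n}-\Psi^a_{k,n}\|\le D\|\mu_n^\star-\mu_{k,n}\|, \tag{7}$$

$$\mathbb P(r^\star_{k,n}\ne r_{k,n})\le3B_{\mu,n}. \tag{8}$$

The inequalities (7) are Assumptions 7 and 8 of [1], in the form applied in its Appendices C and D. The values of $B,D>0$ play no role below. Inequality (8) is the union bound over state, action and next state used in its Appendix C. It is automatic when the two runs process the same experience.

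Define

$$\lambda_n\triangleq\max\{1,\,2\beta_n\bar\rho-1\},\qquad G\triangleq\prod_{n\ge0}\lambda_n,\qquad M\triangleq\frac{G R_{\max}}{1-\gamma}.$$

Since $\beta_n\to0$, only finitely many factors exceed one, so $G$ is finite. Under the condition $\beta_n\bar\rho\le1$, which the proof in [1] imposes, we simply have $\lambda_n=G=1$.

**Lemma 1 (Critic stability).** *Let Assumptions 1 and 2 hold. For basis vectors $\mu,\eta$ and scalars $|r|\le R_{\max}$ and $0\le\alpha\le\beta_n\bar\rho$, the map $T\omega=\omega+\alpha(r+\gamma\omega^T\eta-\omega^T\mu)\mu$ satisfies*

$$\|T\omega-T\omega'\|_\infty\le\lambda_n\|\omega-\omega'\|_\infty. \tag{9}$$

*Moreover, in both runs and for all $k,n$,*

$$\|\omega_{k,n}\|_\infty\le M,\qquad|\delta_{k,n}|\le2M. \tag{10}$$

Appendix A proves the lemma. To state the main result, let

$$d_n\triangleq\max_k\|\omega^\star_{k,n}-\omega_{k,n}\|_\infty,$$

and let $F_n$ be the event that $(\mu_{k,n},\eta_{k,n},r_{k,n})\ne(\mu_n^\star,\eta_n^\star,r^\star_{k,n})$ for some agent $k$.

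**Theorem 1 (Critic error bound).** *Under Assumptions 1 and 2, there is a constant $B_\omega>0$ such that, for all $n$,*

$$\mathbb E\|\mathcal W^\star_{n+1}-\mathcal W_{c,n+1}\|\le\Omega\sum_{i=0}^n\beta_iB_{\mu,i}, \tag{11}$$

*where*

$$\Omega\triangleq\rho_{\max}^{K-1}BK(1+\gamma)B_\omega+2\rho_{\max}(1+\gamma)B_\omega+\rho_{\max}^{K-1}BK^2R_{\max}+7\rho_{\max}KR_{\max}.$$

*If Assumption 3 also holds, then on every sample path*

$$d_{n+1}\le4GM\bar\rho\sum_{i=0}^n\beta_i\,\mathbb I_{F_i}, \tag{12}$$

*and (11) holds for every*

$$B_\omega\ge10K\sqrt{KS}\;GM\,\bar\rho/\rho_{\max}. \tag{13}$$

The proof is in Appendix B. The first assertion is Theorem 1 of [1]. Taken alone it is a soft fact: it follows from (10), with a constant that grows like $1/\beta_0$.

The substance is in the second assertion, which uses the same comparison as the proof in [1]. When $\beta_n\bar\rho\le1$, the constant (13) does not depend on the learning rates, on $\varepsilon$, or on the graph. Any $B_\omega\ge\sqrt{KS}\,M$ also bounds the norm of the critics, which is the role this constant has in [1].

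**Remark (Uncentered reference).** If $\mathcal W_n^\star$ is read as $\operatorname{col}\{\omega^\star_{k,n}\}_k$, the first assertion holds unchanged. For diminishing rates, $\beta_n\le\beta_0$, the second holds after adding $2\sqrt K M\bar\rho/((1-\zeta)\rho_{\max})$ to the right side of (13).

The bound for the actor, Theorem 2 of [1], follows by one more summation.

**Theorem 2 (Actor error).** *Under Assumptions 1 and 2, there are constants $B_\omega,B^\star_\omega>0$ such that, for all $k,n$,*

$$\mathbb E\|\theta^\star_{k,n}-\theta_{k,n}\|\le E\rho_{\max}\sum_{i=0}^n\beta_{\theta,i}\Lambda_i, \tag{14}$$

*where*

$$\Lambda_i\triangleq\gamma B_\omega^\star B_{\mu,i}+(1+\gamma)\,\Omega\sum_{j=0}^i\beta_jB_{\mu,j}.$$

*If Assumption 3 also holds, it suffices that*

$$B_\omega^\star\ge\frac{20K\sqrt A\,M\bar\rho}{\gamma\rho_{\max}},\qquad B_\omega\ge\frac{10K\sqrt A\,GM\bar\rho^2}{\rho_{\max}^2}. \tag{15}$$

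The proof is in Appendix C. The bound in [1] is (14) plus a nonnegative term $\Gamma_1\sum_i\beta_{\theta,i}B_{\mu,i}$, which our choice of constants makes unnecessary.

Condition (7) is restrictive. It neglects that the two runs evaluate the policy at different actor parameters, and it generally fails for Boltzmann policies. The next result, which Theorems 1 and 2 do not use, obtains uniform constants without it.

**Theorem 3 (Actor feedback).** *Let Assumptions 1 and 2 hold with $\beta_{\theta,n}\le\beta_n\le1/\bar\rho$. Suppose that both runs process the same states, actions and rewards. Suppose also that each $\nabla_{\theta^a}\log g$ is $L$-Lipschitz in $\theta$ for the norm $\max_b\|\theta^b\|$. Then all conclusions of Theorems 1 and 2 hold without Assumption 3, with $M=R_{\max}/(1-\gamma)$ and with the explicit factor $G$ in (12), (13) and (15) replaced by a constant that depends only on $K,A,\gamma,R_{\max},\bar\rho,E,L$ and $C_2$.*

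The proof is in Appendix D. For the Boltzmann policy $g(a|\mu;\theta)\propto\exp(\mu^T\theta^a)$, we have

$$\nabla_{\theta^a}\log g(a'|\mu;\theta)=\big(\mathbb I_{\{a=a'\}}-g(a|\mu;\theta)\big)\mu,$$

so one may take $E=1$ and $L=1/2$.

## VI. Conclusion

We derived the critic and actor bounds of [1] from the fact that hard assignment makes the critic tabular. In the maximum norm, the gap between the two runs is controlled by a weighted count of the times at which their data differ. Our uniform constants assume either shared experience or, like the proof in [1], the estimate (8). Obtaining them from the transition model alone, when each run controls its own trajectory, is left for future work.

## Appendix A. Proof of Lemma 1

Let $\mu=e_s$ and $\eta=e_{s'}$, possibly with $s=s'$. The map $T$ changes only entry $s$:

$$(T\omega)(s)=(1-\alpha)\,\omega(s)+\alpha\,\big(r+\gamma\,\omega(s')\big).$$

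Since $|1-\alpha|+\alpha=\max\{1,2\alpha-1\}\le\lambda_n$, this gives (9).

Suppose that $\|\omega\|_\infty\le m$ for some $m\ge R_{\max}/(1-\gamma)$. Then $|r+\gamma\omega(s')|\le m$. Hence $\|T\omega\|_\infty\le\lambda_nm$, and the temporal difference has magnitude at most $2m$.

Step (3) is such a map $T$, and step (4) is a convex combination. Induction with $m=\lambda_0\cdots\lambda_{n-1}R_{\max}/(1-\gamma)\le M$ gives (10). ∎

## Appendix B. Proof of Theorem 1

Suppose first that Assumption 3 holds. Outside $F_n$, (7) gives $\rho_n^\star=\rho_n$. Each agent then applies the same map $T$ in both runs, and (9) applies. On $F_n$, step (3) moves each critic by at most $2M\bar\rho\beta_n$, by (10). Step (4) is the same convex combination in both runs. Therefore

$$d_{n+1}\le\lambda_nd_n+4M\bar\rho\,\beta_n\mathbb I_{F_n}.$$

Iterating from $d_0=0$ gives (12). By (6), (8) and the union bound,

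$$\mathbb P(F_n)\le K\,(B_{\mu,n}+B_{\mu,n+1}+3B_{\mu,n})\le5KB_{\mu,n}. \tag{16}$$

Each of the $KS$ entries of $\mathcal W^\star_{n+1}-\mathcal W_{c,n+1}$ has magnitude at most $d_{n+1}$, so

$$\mathbb E\|\mathcal W^\star_{n+1}-\mathcal W_{c,n+1}\|\le20K\sqrt{KS}\,GM\bar\rho\sum_{i=0}^n\beta_iB_{\mu,i}.$$

Since $\Omega\ge2\rho_{\max}B_\omega$, condition (13) implies (11).

Without Assumption 3, (10) bounds the left side of (11) by $2M\sqrt{KS}$, for either definition of $\mathcal W^\star_n$ and any coupling of the runs. The right side is at least $\rho_{\max}B_\omega\beta_0$. Thus any $B_\omega\ge2M\sqrt{KS}/(\rho_{\max}\beta_0)$ suffices. ∎

*Proof of the remark.* Let $x_n$ be the Euclidean distance from $\operatorname{col}\{\omega^\star_{k,n}\}_k$ to its centroid. By (1), (3), (4) and (10),

$$x_{n+1}\le\zeta\,(x_n+2\sqrt KM\bar\rho\,\beta_0),\qquad x_0=0.$$

Hence $x_{n+1}\le2\sqrt KM\bar\rho\beta_0/(1-\zeta)$. Now use $\beta_0\le2\sum_{i=0}^n\beta_iB_{\mu,i}$ and the triangle inequality. ∎

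## Appendix C. Proof of Theorem 2

Suppose first that Assumption 3 holds. Outside $F_i$, the runs have the same ratios and scores, and $|\delta^\star_{k,i}-\delta_{k,i}|\le(1+\gamma)d_i$. On $F_i$, each increment in (5) has norm at most $2M\bar\rho E\beta_{\theta,i}$. Summing over time and stacking the $A$ blocks gives

$$\|\theta^\star_{k,n}-\theta_{k,n}\|\le\sqrt A\,\bar\rho E\sum_{i<n}\beta_{\theta,i}\big(4M\,\mathbb I_{F_i}+(1+\gamma)d_i\big).$$

By (12) and (16), the expectation is at most

$$20K\sqrt A\,M\bar\rho E\sum_{i<n}\beta_{\theta,i}\Big(B_{\mu,i}+(1+\gamma)\,G\bar\rho\sum_{j<i}\beta_jB_{\mu,j}\Big). \tag{17}$$

By (15) and $\Omega\ge2\rho_{\max}B_\omega$, this is at most the right side of (14).

Without Assumption 3, the left side of (14) is at most $4\sqrt AM\bar\rho EC_2$. The right side is at least $E\rho_{\max}\gamma B^\star_\omega\beta_{\theta,0}/2$, so a large enough $B_\omega^\star$ suffices. ∎

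## Appendix D. Proof of Theorem 3

Define

$$t_n\triangleq\max_{k,a}\|\theta^{\star a}_{k,n}-\theta^a_{k,n}\|,\qquad c\triangleq\frac{2MKAE}{1-\gamma},\qquad Z_n\triangleq\max\{d_n,\,ct_n\}.$$

Outside $F_n$, the two runs use the same data and play symmetric roles, so we may assume $\rho_n\ge\rho_n^\star$. Their behavioral probabilities agree, so Assumption 2 and the mean value theorem give $\log(\rho_n/\rho^\star_n)\le KAEt_n$. Since $1-e^{-x}\le x$,

$$2M(\rho_n-\rho_n^\star)\le2M\rho_nKAEt_n\le(1-\gamma)\rho_nZ_n. \tag{18}$$

Put $\alpha=\beta_n\rho_n\le1$ and $u=\omega_{k,n}-\omega^\star_{k,n}$. Step (3) changes only entry $s_n$ of $u$, which becomes

$$(1-\alpha)\,u(s_n)+\alpha\gamma\,u(s_{n+1})+\beta_n(\rho_n-\rho_n^\star)\,\delta^\star_{k,n}.$$

By (10) and (18), its magnitude is at most $\big(1-\alpha+\alpha\gamma+\alpha(1-\gamma)\big)Z_n=Z_n$.

For the actor, dropping indices, we write

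$$\rho\delta\Psi-\rho^\star\delta^\star\Psi^\star=\rho(\delta-\delta^\star)\Psi+(\rho-\rho^\star)\delta^\star\Psi+\rho^\star\delta^\star(\Psi-\Psi^\star).$$

The three terms have norms at most $(1+\gamma)\bar\rho EZ_n$, $(1-\gamma)\bar\rho EZ_n$ and $2M\bar\rho LZ_n/c$. These bounds add up to $c'Z_n$, where $c'\triangleq2\bar\rho(E+ML/c)$.

On $F_n$, we bound each increment separately, as before. In all cases,

$$d_{n+1}\le Z_n+4M\bar\rho\,\beta_n\mathbb I_{F_n},\qquad t_{n+1}\le t_n+\beta_{\theta,n}\big(c'Z_n+4M\bar\rho E\,\mathbb I_{F_n}\big). \tag{19}$$

Since $\beta_{\theta,n}\le\beta_n$, it follows that

$$Z_{n+1}\le(1+cc'\beta_{\theta,n})Z_n+4M\bar\rho(1+cE)\,\beta_n\mathbb I_{F_n}.$$

Iterating from $Z_0=0$ gives

$$Z_{n+1}\le4G_1M\bar\rho\sum_{i=0}^n\beta_i\mathbb I_{F_i},\qquad G_1\triangleq(1+cE)\,e^{cc'C_2}.$$

Let $G_2\triangleq G_1c'/((1+\gamma)\bar\rho E)$, which is at least $G_1$. The last display gives (12) with $G_2$ in place of $G$. Summing the second inequality in (19) and using (16) gives (17) with the same replacement. The remaining steps of Appendices B and C are unchanged. ∎
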